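# AN INFEASIBLE BUNDLE METHOD FOR NONCONVEX LIPSCHITZ CONSTRAINED OPTIMIZATION, WITH UPPER AND LOWER BOUNDS ON THE NUMBER OF NULL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a $(\delta,\varepsilon)$-stationary point, in the sense of Goldstein, of a problem in $\mathbb R^n$ with $L$-Lipschitz, possibly nonconvex, objective and constraint functions. An exact oracle supplies function values and, almost everywhere, gradients. Let $K=L/\varepsilon$. Known methods spend about $K^2$ oracle calls per serious step, or about $nK$ calls if they keep a large bundle. We propose a randomized method that stores four vectors and, when $K^2\ge n\ln(4000K)$, spends $O(\sqrt n\,K\ln K)$ calls per serious step in expectation. It needs no penalty function or filter, and it accepts an infeasible start if the objective is bounded on the feasible set. We also prove that, for large $n$ and $K$, every randomized method needs $\Omega(\min\{K^2,\sqrt n\,K,n^2/\ln n\})$ calls, whatever its memory, already on unconstrained problems with initial gap at most $13\delta\varepsilon$. Hence, for large $n$ and $\sqrt{n\ln(4000K)}\le K\le n^{3/2}/\ln n$, our cost per serious step is optimal up to one logarithmic factor.

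**Key words.** constrained optimization, nonsmooth nonconvex optimization, bundle methods, aggregation, oracle complexity.

**AMS subject classifications.** 90C26, 90C30, 90C60, 65K05

## 1. Introduction and motivation.

This paper is about the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\le0, \tag{1.1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are Lipschitz with a known constant $L$. Neither function is assumed convex or differentiable, and several constraints can be merged into their maximum. At a point $y$, an *oracle* returns $f(y)$, $c(y)$ and Clarke subgradients $g_f(y)\in\partial f(y)$, $g_c(y)\in\partial c(y)$. We assume that $g_f$ and $g_c$ are Borel maps that coincide with the gradients almost everywhere. Arithmetic is exact.

For convex data, Sagastizábal and Solodov [21] solved (1.1) by applying a proximal bundle method to the *improvement function*

$$h_x(y):=\max\{f(y)-f(x),\,c(y)\}, \tag{1.2}$$

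where $x$ is the last serious iterate. Their method needs no penalty parameter, filter or feasible starting point, and its bundle can be compressed to two elements. They regarded compression as indispensable in practice, and they proposed the nonconvex case as a subject for further work. This leaves two quantitative questions. How many null steps must be paid for a serious step without convexity? Does compressing the bundle raise that price?

Nonconvex bundle methods with asymptotic guarantees go back to [18, 14]. Complexity bounds are usually stated for the Goldstein subdifferential [9],

$$\partial^\delta f(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$

In the unconstrained case one looks for $x$ with $\operatorname{dist}(0,\partial^\delta f(x))\le\varepsilon$. A serious step lowers $f$ by a fixed fraction of $\delta\varepsilon$. For an initial gap $\Delta$, the resulting bounds therefore have the form

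$$\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\,\Gamma(n,K),\qquad K:=L/\varepsilon, \tag{1.3}$$

and we call $\Gamma$ the cost per serious step.

Zhang et al. [23] obtained $\Gamma=O(K^2)$ with a single aggregate subgradient. Davis et al. [8] did so for the oracle above, and Grimmer and Jia [10] extended the bound to (1.1) from a feasible start. The same order is attainable with stochastic gradients [5], while deterministic methods have no dimension-free guarantee [12]. For moderate $n$, a cutting-planes method in [8] has $\Gamma=O(nK)$ up to logarithms, at the expense of storing the cuts. Thus the best bound known to us is essentially $\min\{K^2,nK\}$, and it is $K^2$ when the bundle is compressed.

We prove two results. First, if $K^2\ge n\ln(4000K)$, a randomized method with one aggregate subgradient attains

$$\Gamma=O(\sqrt n\,K\ln K)$$

in expectation for (1.1); see Theorem 4.4. The start may be infeasible if $f$ is bounded on the feasible set. Up to logarithms, this improves on both earlier bounds. With $n$ and $L$ fixed and the bundle compressed, the total cost drops from order $\delta^{-1}\varepsilon^{-3}$ to order $\delta^{-1}\varepsilon^{-2}\ln(1/\varepsilon)$.

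Second, for large $n$ and $K$, any bound (1.3), for any randomized method, must have

$$\Gamma=\Omega\big(\min\{K^2,\ \sqrt n\,K,\ n^2/\ln n\}\big);$$

see Theorem 5.4. So, for $K$ roughly between $n^{1/2}$ and $n^{3/2}$, we determine $\Gamma$ up to a logarithm, and a larger bundle does not help. The lower bound is proved for $\Delta\le13\delta\varepsilon$. It does not show that the full product (1.3) is necessary when $\Delta$ is large.

The usual analysis treats a null step as an answer from a separation oracle. Blanchard [1] showed that, if this is all one knows and memory is nearly linear, then $K^2$ is essentially unbeatable over a wide range of $K$. For related memory questions in convex minimization, see [22, 16]. Our analysis uses more: the answers are gradients of one function. The trial point moves as a particle whose velocity is reflected at random along the current subgradient. The change in velocity is the aggregate subgradient, and an entropy inequality keeps the velocity small.

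The motion is a variant of the bouncy particle sampler [20, 2], with the outgoing normal velocity resampled as in [17]. Such processes, and the related billiard walk [11], were developed for sampling; see [15] for convergence rates. We need neither mixing nor convexity. Comparing a trajectory with its time reversal is an idea from statistical mechanics [4], and exponentially distributed step lengths were used in nonsmooth optimization in [24]. Our lower bound starts from the classical maximum of linear functions [19]. Its $n^2$ term is akin to recent bounds for convex minimization from exact values [13]. The new ingredient is a distortion that hides the useful gradients even from a method with exact values.

Section 2 collects the facts we need about $h_x$ and aggregation. Section 3 states the method, Section 4 analyzes it, and Section 5 proves the lower bound.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $B(x,\delta)$ for a closed ball, $t^+=\max\{t,0\}$, and $D=\{x\mid c(x)\le0\}$. The standard normal density on $\mathbb R$ is $\phi$, and $\mathbb E_p$ denotes expectation over a standard normal variable $p$. For the Clarke calculus we refer to [3].

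## 2. Preliminaries.

### 2.1. The improvement function.

The function $h_x$ is $L$-Lipschitz, and $h_x(x)=c^+(x)$. One oracle call gives $h_x(y)$ and the vector

$$G(y):=\begin{cases}g_f(y)&\text{if } f(y)-f(x)\ge c(y),\\ g_c(y)&\text{otherwise.}\end{cases}$$

Two Lipschitz functions have equal gradients at almost every point where their values agree. Hence $G=\nabla h_x$ almost everywhere.

We call $x$ *$(\delta,\varepsilon)$-stationary* for (1.1) if there are $\lambda\in[0,1]$, $\hat g_f\in\partial^\delta f(x)$ and $\hat g_c\in\partial^\delta c(x)$ such that

$$\|\lambda\hat g_f+(1-\lambda)\hat g_c\|\le\varepsilon,\qquad \lambda=1\text{ if }c(x)<-2L\delta,\qquad\lambda=0\text{ if }c(x)>2L\delta. \tag{2.1}$$

If $c(x)\le2L\delta$, this is an approximate Fritz John condition, as in [10]. Otherwise $x$ is approximately stationary for the infeasibility, an outcome that cannot be excluded without further assumptions.

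LEMMA 2.1. *If a convex combination of vectors $G(y^i)$, with $y^i\in B(x,\delta)$, has norm at most $\varepsilon$, then $x$ is $(\delta,\varepsilon)$-stationary.*

*Proof.* Let $\lambda$ be the total weight of the points at which $g_f$ was selected. On $B(x,\delta)$ we have $|f(y)-f(x)|\le L\delta$ and $|c(y)-c(x)|\le L\delta$. So only $g_f$ is selected if $c(x)<-2L\delta$, and only $g_c$ if $c(x)>2L\delta$. □

### 2.2. Aggregation.

Given null steps $y^i$ and weights $a_i>0$, we keep only

$$A=\sum_ia_i,\qquad z=\sum_ia_iG(y^i),\qquad E=\sum_ia_i\big(h_x(x)-h_x(y^i)+\langle G(y^i),y^i-x\rangle\big). \tag{2.2}$$

Thus $z/A$ is the aggregate subgradient and $E/A$ is the aggregate linearization error. In [23, 8] the weights come from minimizing the norm of the aggregate, which then decreases like the inverse square root of the number of null steps. We shall choose trial points and weights so that $A$ grows linearly while $z$ stays bounded.

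## 3. Defining the algorithm.

### 3.1. Parameters and reflections.

Set

$$\ell=\ln(4000K),\quad V=\sqrt{n\ell},\quad\theta=\frac1{\sqrt{2\ell}},\quad T=\frac{1000VK}{\theta},\quad\tau=\frac{\delta}{100VT},\quad m=10^{-5},\quad\alpha=\frac{m\delta}{K\sqrt n}. \tag{3.1}$$

In Sections 3 and 4 we assume that $K\ge1$ and $K\ge V$. Then $\ell\ge8$ and $\theta\le1/4$. The constants have not been optimized.

Let $r(s)=\min\{1,\theta s^+\}$. Given a velocity $v$ and a vector $g$ with $\|g\|\le1/2$, a *random reflection* is defined as follows. Draw a standard normal $p$ and compute

$$\sigma=\sqrt{1-\|g\|^2},\qquad s=\langle g,v\rangle+\sigma p.$$

With probability $1-r(s)$, set $a=0$. With probability $r(s)$, draw $w$ from the density $we^{-w^2/2}$ on $(0,\infty)$ and set $a=s+w$. The new velocity is $v'=v-ag$.

Suppose that $a>0$, and put $p'=p-a\sigma$. The vector $(g,\sigma)$ has unit length. The component of $(v,p)$ along it is $s$, and that of $(v',p')$ is $-w$. The other components are unchanged. Hence the linear map $(v,p,w)\mapsto(v',p',s)$ is orthogonal, and

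$$\|v'\|^2+p'^2+s^2=\|v\|^2+p^2+w^2. \tag{3.2}$$

### 3.2. The method.

ALGORITHM 3.1.

**Step 0.** `Initialization.` Choose $x^0$, evaluate $f(x^0)$ and $c(x^0)$, and set $k=0$.

**Step 1.** `Start of a run.` Put $x=x^k$. Draw independently $y\sim N(x,\alpha^2I)$ and $v\sim N(0,I)$. Set $t=A=E=0$ and $z=0$.

**Step 2.** `Trial point.` Draw an exponential variable $\xi$ with mean one. If $t+\xi>T$, go to Step 5. Otherwise set $t:=t+\xi$ and $y:=y+\tau\xi v$. If $\|y-x\|>\delta$, go to Step 1. Otherwise call the oracle at $y$.

**Step 3.** `Descent test.` If $h_x(y)\le c^+(x)-m\delta\varepsilon$, declare a serious step: set $x^{k+1}=y$ and $k:=k+1$, and go to Step 1.

**Step 4.** `Null step and aggregation.` Apply a random reflection to $v$ with $g=G(y)/(2L)$. If $a>0$, add $y$ with weight $a$ to the sums (2.2). Go to Step 2.

**Step 5.** `Stopping test.` If $A>0$, $\|z\|\le\varepsilon A$ and $E\le\delta\varepsilon A$, stop and return $x$. Otherwise go to Step 1.

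Between oracle calls the method holds the vectors $x,y,v,z$ and a few scalars. Each call is followed by $O(n)$ operations. By Lemma 2.1, any returned point is $(\delta,\varepsilon)$-stationary, so randomness affects only the number of calls needed to obtain one.

## 4. Convergence results.

Fix a center $x$ and write $h=h_x$. It is convenient to compare a run with a process that is never interrupted. Let $\Pi$ be the projection onto $B(x,\delta)$, and define

$$H(y)=\max\{h(\Pi y),\,h(x)-m\delta\varepsilon\},\qquad\Omega=\{y\in B(x,\delta)\mid h(y)>h(x)-m\delta\varepsilon\}.$$

The function $H$ is $L$-Lipschitz, and $H(x)=h(x)$. On $\Omega$, put $g=G/(2L)$. Outside $\Omega$, put $g=\nabla H/(2L)$ where the gradient exists, and $g=0$ elsewhere. Then $\|g\|\le1/2$, and $g=\nabla H/(2L)$ almost everywhere.

The *free process* $(y_t,v_t)$ starts from the Gaussian density $\rho_0$ of Step 1 and moves according to $\dot y=\tau v$. At the times of a Poisson process of rate one, its velocity undergoes a random reflection with $g=g(y_t)$. A reflection with $a>0$ is called a *jump*. A run coincides with this process up to time $T$, or up to the first Poisson time at which $y_t\notin\Omega$, whichever comes first. By (3.2), $\sup_{t\le T}\|v_t\|$ has finite moments.

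Write $u_t=\langle g(y_t),v_t\rangle$ and $s_t(p)=u_t+\sigma(y_t)p$, and set

$$\lambda_t=\mathbb E_p\,r(s_t(p)),\qquad X_t=\int_0^t\mathbb E_p\big(\theta s_{t'}(p)-1\big)^+dt'.$$

Thus $\lambda_t$ is the jump rate, and $X_t$ measures the effect of truncating $r$ at one.

LEMMA 4.1. *Let $0<t\le T$. Almost surely,*

$$2L\tau\int_0^tu_{t'}\,dt'=H(y_t)-H(y_0). \tag{4.1}$$

*Moreover, for every nondegenerate Gaussian density $\rho_1$ on $\mathbb R^{2n}$,*

$$\mathbb E\Big[\tfrac12\|v_t\|^2+\theta\int_0^tu_{t'}\,dt'+X_t\Big]\le\mathbb E\ln\frac{\rho_0(y_0,v_0)}{\rho_1(y_t,v_t)}+\frac n2+V^2. \tag{4.2}$$

*Proof.* A path with $j$ jumps is specified by $(y_0,v_0)$, the jump times $t_1<\dots<t_j$, and the marks $(p_i,w_i)$, subject to $w_i>0$ and $s_i>0$. In these coordinates its density is

$$P=\rho_0(y_0,v_0)\exp\Big(-\int_0^t\lambda\Big)\prod_{i=1}^j\phi(p_i)\,r(s_i)\,w_ie^{-w_i^2/2}.$$

For fixed jump times, consider the map

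$$\big(y_0,v_0,(p_i,w_i)_i\big)\mapsto\big(y_t,v_t,(p_i',s_i)_i\big).$$

It is a composition of shears and of maps that fix $y$ and act orthogonally on $(v,p_i,w_i)$. By Fubini's theorem, it is a bijection that preserves Lebesgue measure. In particular, $y_t$ has a density for every $t$. Hence, almost surely, $g(y_{t'})=\nabla H(y_{t'})/(2L)$ for almost all $t'$, which gives (4.1).

We next define a process that runs backward in time. Put

$$\tilde r(s)=\begin{cases}\theta s&\text{if }0<\theta s\le1,\\ e^{2(\theta s-1)}&\text{if }\theta s>1,\end{cases}\qquad Z=\frac1\theta\int_0^\infty\tilde r(s)e^{-s^2/2}\,ds.$$

For $s=1/\theta+b$ with $b\ge0$, the inequality $\theta\le1/2$ gives $2(\theta s-1)-s^2/2\le-\ell-b/(2\theta)$. Therefore $Z\le1+2e^{-\ell}$, and

$$T(\ln Z)^+\le\frac{T}{2000K}=\frac V{2\theta}\le V^2. \tag{4.3}$$

The backward process starts at time $t$ with density $\rho_1$ and moves along $-\tau v$. When its velocity is $v'$, it jumps with mark $p'$ at intensity $\phi(p')\theta w$, where $w=(-\langle g,v'\rangle-\sigma p')^+$. It then draws $s>0$ from the density $\tilde r(s)e^{-s^2/2}/(\theta Z)$ and takes the velocity $v'+(s+w)g$. Along a given path, its jump rate is $\tilde\lambda=\theta\,\mathbb E_p(-s(p))^+$. Its density on paths with finitely many jumps is

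$$\tilde P=\rho_1(y_t,v_t)\exp\Big(-\int_0^t\tilde\lambda\Big)\prod_{i=1}^j\phi(p_i')\,w_i\,\tilde r(s_i)\,e^{-s_i^2/2}/Z.$$

This density has total mass at most one. By the change of variables above, $P$ and $\tilde P$ refer to the same measure on paths. Jensen's inequality thus gives $\mathbb E\ln(P/\tilde P)\ge0$.

We now compute the logarithm. We have

$$\tilde\lambda-\lambda=-\theta u+\mathbb E_p(\theta s(p)-1)^+,\qquad\ln\frac{r(s)}{\tilde r(s)}=-2(\theta s-1)^+.$$

By (3.2), the Gaussian factors telescope. Consequently,

$$\ln\frac P{\tilde P}=\ln\frac{\rho_0(y_0,v_0)}{\rho_1(y_t,v_t)}+\frac{\|v_0\|^2-\|v_t\|^2}2-\theta\int_0^tu+X_t-2\sum_{i=1}^j(\theta s_i-1)^++j\ln Z.$$

Since $r(s)=1$ whenever $\theta s>1$, the sum has expectation $\mathbb EX_t$. Also, $\mathbb Ej\le T$ and $\mathbb E\|v_0\|^2=n$. Taking expectations and using (4.3) proves (4.2). □

PROPOSITION 4.2. *It holds that $\mathbb E\|v_t\|^2\le16V^2$ for all $t\le T$, and $\mathbb EX_T\le4V^2$.*

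*Proof.* By (4.1), the lower bound on $H$, and Lipschitz continuity,

$$\theta\int_0^tu\ge-Y,\qquad Y:=\frac\theta{2L\tau}\big(m\delta\varepsilon+L\|y_0-x\|\big). \tag{4.14}$$

Since $L\alpha\sqrt n=m\delta\varepsilon$, the choices (3.1) give $\mathbb EY\le\theta m\delta/(K\tau)=V^2$.

Let $W=\sup_{t\le T}\mathbb E\|v_t\|^2$ and $\beta=4\tau T$. Take $\rho_1$ to be the density of $N(x,\beta^2I)\otimes N(0,2I)$. Then

$$\mathbb E\ln\frac{\rho_0}{\rho_1}=n\ln\frac\beta\alpha+\frac n2\ln2-n+\frac{\mathbb E\|y_t-x\|^2}{2\beta^2}+\frac{\mathbb E\|v_t\|^2}4.$$

Minkowski's inequality gives $\mathbb E\|y_t-x\|^2\le(\alpha\sqrt n+\tau T\sqrt W)^2$. The term containing $y_t$ is therefore at most $n\alpha^2/\beta^2+W/16$.

Furthermore, $\beta/\alpha=4000K/\sqrt\ell\ge4000$. Hence $n\ln(\beta/\alpha)\le V^2$ and $\alpha^2/\beta^2\le(1-\ln2)/2$. Substituting into (4.2), we obtain

$$\tfrac14\mathbb E\|v_t\|^2+\mathbb EX_t\le3V^2+W/16.$$

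Taking the supremum over $t$ yields $W\le16V^2$, and then $\mathbb EX_T\le4V^2$. □

We next show that the total weight $A$ is large compared with this bound on the velocity.

PROPOSITION 4.3. *With probability at least $1/2$, a run either makes a serious step or passes the stopping test. Its expected number of oracle calls is at most $T$.*

*Proof.* The second assertion holds because calls occur only at Poisson times. For the first, we work with the free process on $[0,T]$. Define

$$R=\|y_0-x\|+\tau\int_0^T\|v_t\|\,dt,\qquad M=\sum_iw_i-\sqrt{\pi/2}\int_0^T\lambda_t\,dt,$$

$$U=|\langle v_0,y_0-x\rangle|+|\langle v_T,y_T-x\rangle|+\tau\int_0^T\|v_t\|^2dt.$$

By Proposition 4.2, the root mean square of $R$ is at most $\alpha\sqrt n+4\tau TV\le\delta/24$. The Cauchy–Schwarz inequality then gives $\mathbb EU\le(1+4+4)V\delta/24$. We also have $\mathbb E\|v_0-v_T\|\le5V$ and $\mathbb E(Y/2+X_T)\le4.5V^2$, with $Y$ as in the preceding proof. Finally, $M$ is a compensated sum of jumps, so $\mathbb EM^2=2\,\mathbb E\int_0^T\lambda_t\,dt\le2T$.

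By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/12$:

$$R\le\delta,\quad\|v_0-v_T\|\le60V,\quad Y/2+X_T\le54V^2,\quad|M|\le\sqrt{24T},\quad U\le4.5V\delta.$$

Suppose that all five hold. The path stays in $B(x,\delta)$, so a Poisson time with $y_t\notin\Omega$ produces a serious step. If there is no such time, the run reaches Step 5, and we verify the test there.

Since $s^+=(s+|s|)/2$ and $\sigma\ge\sqrt3/2$,

$$\mathbb E_p\,s_t(p)^+\ge\frac{u_t+\sigma\,\mathbb E_p|p|}2\ge\frac{u_t}2+\frac13.$$

Using $r(s)=\theta s^+-(\theta s-1)^+$ and $V\le K$, we get

$$\int_0^T\lambda_t\,dt\ge\frac{\theta T}3-\frac Y2-X_T\ge(333-54)VK.$$

The inequalities $VK\ge\ell\ge8$ imply $\sqrt{24T}\le110VK$. Therefore

$$A\ge\sum_iw_i\ge120VK.$$

On the other hand, $z=2L(v_0-v_T)$. Hence $\|z\|\le120LV\le\varepsilon A$.

It remains to bound $E$. Following $\langle v_t,y_t-x\rangle$ along the path gives

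$$\sum_ia_i\langle g(y^i),y^i-x\rangle=\langle v_0,y_0-x\rangle-\langle v_T,y_T-x\rangle+\tau\int_0^T\|v_t\|^2dt\le U.$$

Every null step satisfies $h(x)-h(y^i)<m\delta\varepsilon$. Thus $E\le m\delta\varepsilon A+9LV\delta\le\delta\varepsilon A$. □

To count serious steps, define

$$\Delta:=\begin{cases}f(x^0)-\inf_Df&\text{if }x^0\in D,\\ c(x^0)+\sup_Df-\inf_Df&\text{otherwise,}\end{cases}$$

where $\sup_Df-\inf_Df$ is read as zero if $D$ is empty.

THEOREM 4.4. *Let $f$ and $c$ be $L$-Lipschitz, with the oracle of Section 1. Suppose that $\Delta<\infty$ and that $K=L/\varepsilon\ge1$ satisfies $K^2\ge n\ln(4000K)$. Then Algorithm 3.1 stops almost surely and returns a $(\delta,\varepsilon)$-stationary point. Its expected number of oracle calls is at most*

$$1+2T\Big(2+\frac\Delta{m\delta\varepsilon}\Big)=O\Big(\Big(1+\frac\Delta{\delta\varepsilon}\Big)\sqrt n\,K\ln K\Big).$$

*If $x^0$ is feasible, so is the returned point.*

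*Proof.* A serious step from an infeasible center lowers $c$ by at least $m\delta\varepsilon$. A serious step from a feasible center preserves feasibility and lowers $f$ by at least $m\delta\varepsilon$. So at most $2+\Delta/(m\delta\varepsilon)$ runs end in a serious step or in termination.

Proposition 4.3 applies to each run, conditionally on the past. The expected number of runs is therefore at most twice this bound, and each run costs at most $T$ calls in expectation. Stationarity follows from Lemma 2.1. □

COROLLARY 4.5. *Under the assumptions of Theorem 4.4, let $x$ be the returned point.*

(i) *Let $2\varepsilon\le\kappa\le L$. Suppose that $\operatorname{dist}(0,\partial^\delta c(y))\ge\kappa$ whenever $c(y)\ge-2L\delta$. Then $c(x)\le2L\delta$, and there is $\mu\in[0,4L/\kappa]$, equal to zero if $c(x)<-2L\delta$, such that*

$$\operatorname{dist}\big(0,\ \partial^\delta f(x)+\mu\,\partial^\delta c(x)\big)\le4L\varepsilon/\kappa.$$

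(ii) *Suppose that $f+\frac\rho2\|\cdot\|^2$ and $c+\frac\rho2\|\cdot\|^2$ are convex for some $\rho>0$, and take $\delta=\varepsilon/\rho$. Then there is $\hat x$ with $\|\hat x-x\|\le3\varepsilon/\rho$ and $\operatorname{dist}(0,\partial h_x(\hat x))\le6\varepsilon$.*

*Proof.* (i) If $\lambda<1$ in (2.1), then $(1-\lambda)\kappa\le\varepsilon+\lambda L$. So in all cases $\lambda\ge\kappa/(4L)$. Divide (2.1) by $\lambda$.

(ii) Let $\hat x$ minimize $h_x+\rho\|\cdot-x\|^2$, and put $b=\|\hat x-x\|$. Strong convexity gives $h_x(\hat x)\le h_x(x)-\frac32\rho b^2$. Averaging the subgradient inequalities at the points $y^i$, with weights $a_i/A$, gives

$$h_x(\hat x)\ge h_x(x)-E/A-\varepsilon b-\tfrac\rho2(b+\delta)^2.$$

Since $E/A\le\rho\delta^2$, it follows that $b^2\le2b\delta+\frac32\delta^2$, so $b\le3\delta$. Finally, $2\rho(x-\hat x)\in\partial h_x(\hat x)$. □

With the other data fixed, the cost in (ii) is $O(\sqrt n\,\varepsilon^{-3}\ln(1/\varepsilon))$. For comparison, the subgradient method has the dimension-free bound $O(\varepsilon^{-4})$ for weakly convex minimization [7].

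## 5. A lower bound.

In this section a *method* is any measurable randomized rule for choosing oracle queries and an output. Its memory and computation are unrestricted, and it need not certify its answer. We take $c\equiv-3L\delta$, so that (2.1) reduces to $\operatorname{dist}(0,\partial^\delta f(x))\le\varepsilon$.

The hard objective is built from $N$ linear functions with slopes of order $\varepsilon\sqrt N$. Each is composed with a very fine staircase, so that its gradient is visible only on a fraction of the space of order $\sqrt N/K$. Learning one linear function then takes about $K/\sqrt N$ gradients, or about $n$ values. The difficulty is that exact values could reveal where the staircase rises. We deal with this first.

### 5.1. Hiding a staircase.

Consider the following game for an unknown function $\varphi:\mathbb R\to\mathbb R$. A deterministic player makes $Q$ adaptive queries. A query consists of a point $t$ and a half-line $(a,\infty)$ or $[a,\infty)$. If $\varphi(t)$ lies in the half-line, the query *wins* and the player is told $\varphi(t)$. Otherwise the player learns only that the query has lost.

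LEMMA 5.1. *Let $Q,k$ be positive integers, $\gamma\in(0,1)$ and $\eta>0$. There is a random $C^1$ function $\varphi$ with*

$$0\le\varphi'\le3/\gamma,\qquad|\varphi(t)-t|\le\eta\quad\text{for all }t,$$

*such that, for every player, the probability that $\varphi'\ne0$ at one of the first $k$ winning points is at most $2k\gamma$.*

*Proof.* An integer $J$ and a number $\omega\in(0,1/10)$ will be chosen at the end. Put $\eta_i=\eta\omega^{3i}$. Let $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\chi=0$ elsewhere. With independent $\xi_{il}$, uniform on $[-1,1]$, define

$$F(t)=t+\frac1{8J}\sum_{i=1}^J\eta_i\sum_{l\in\mathbb Z}\xi_{il}\,\chi(t/\eta_i-l).$$

Then $|F'-1|\le1/2$ and $|F(t)-t|\le\eta/2$.

Fix a $C^1$ function $S_0$ with $S_0(0)=0$, $S_0(t+1)=S_0(t)+1$, $0\le S_0'\le2/\gamma$, and $S_0'=0$ on $[\gamma,1]$. Independently of $F$ and of each other, draw $I$ uniformly from $\{1,\dots,J\}$ and $\zeta$ uniformly from $[0,1]$. Set

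$$S(t)=\omega\eta_I\Big(S_0\Big(\frac t{\omega\eta_I}+\zeta\Big)-\zeta\Big),\qquad\varphi=F\circ S.$$

We have $|S(t)-t|\le\omega\eta_I$, so $\varphi$ satisfies the stated bounds. It is locally constant outside the set

$$\mathcal R=\{t\mid t/(\omega\eta_I)+\zeta\bmod1\in[0,\gamma]\}.$$

Call a distance *critical* if it lies in $(\omega^2\eta_I,5\eta_I]$. These intervals are disjoint for different values of $I$. As long as no two query points are at a critical distance, being within $\omega^2\eta_I$ is an equivalence relation on them. Let $t^*$ be the earliest query point in the class of $t$.

We introduce two auxiliary games. In Game 1 the value $\varphi(t)$ is replaced by $\varphi(t^*)$, and in Game 2 by $F(t^*)$. Both games stop after the $k$-th win, or as soon as a critical distance occurs. There are three bad events:

(a) two query points are at a critical distance;

(b) at a query whose class has not won before, the value used is within $3\omega^2\eta_I/\gamma$ of the threshold $a$;

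(c) a winning point is within $\omega^2\eta_I$ of $\mathcal R$.

Suppose that none of them occurs in Game 1. If a class has already won, then $\varphi$ is constant on it, by (c). Otherwise, $|\varphi(t)-\varphi(t^*)|\le3\omega^2\eta_I/\gamma$, so by (b) the two values give the same outcome. If that outcome is a win, the two values are equal, by (c). Hence the true game follows Game 1, and $\varphi'=0$ at its first $k$ winning points.

To compare Games 1 and 2, condition on $I$, $\zeta$ and all $\xi_{il}$ with $i\ne I$. The first point $t$ of a new class is farther than $5\eta_I$ from all earlier points. So the coefficients $\xi_{Il}$ with $|l-t/\eta_I|<2$ have not been used yet, and they determine both $F(t)$ and $\varphi(t)$.

Condition also on all of these except the one whose index is nearest to $t/\eta_I$. Then $F(t)$ is uniform on an interval of length at least $\eta_I/(8J)$. The value $\varphi(t)$ is uniform on an interval whose endpoints differ from these by at most $\frac32\omega\eta_I$. The two laws are within $24J\omega$ in total variation. Thus the probabilities of a bad event in the two games differ by at most $24QJ\omega$.

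It remains to bound the bad events in Game 2. The course of this game is independent of $\zeta$, so (c) has probability at most $k(\gamma+2\omega)$.

For (a), fix $F$. The course of the game is determined by the map that assigns to each query the earliest query in its class. There are at most $Q!$ such maps. Each produces at most $Q^2$ distances, and each distance is critical for at most one value of $I$. So (a) has probability at most $Q^2Q!/J$.

For (b), condition on $I$ and on the coefficients with $i\ne I$. Generate the unused coefficients for successive classes from a list of independent blocks. Fix all blocks except that of the $j$-th class. The value of this class has density at most $8J/\eta_I$. Until the class wins, all its queries lose. The thresholds it meets, up to and including its first win, therefore belong to a fixed list of at most $Q$ numbers. Summing over $j$, we find that (b) has probability at most $48Q^2J\omega^2/\gamma$.

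Choosing first $J$ large and then $\omega$ small makes the total at most $2k\gamma$. □

### 5.2. The hard problems.

Let $d=n-1$ and $\vartheta=10^{-3}$. For $n$ and $K$ sufficiently large, set

$$N=\Big\lfloor\min\Big\{\frac d{16},\Big(\frac{\vartheta K}{40}\Big)^2\Big\}\Big\rfloor\ge1000,\qquad\gamma=\frac{40\sqrt N}K\le\vartheta,\qquad k=\Big\lfloor\frac\vartheta\gamma\Big\rfloor,\qquad\kappa=6\varepsilon\sqrt{N/d}.$$

Fix a method that makes $Q$ queries. Let $\varphi_1,\dots,\varphi_N$ be independent copies of the function in Lemma 5.1, with $\eta=\delta\varepsilon$. Independently, let $\mathbf B$ be an $N\times d$ matrix with standard normal entries. Denote its rows by $b_j$, and put $b=\sum_jb_j$. For $(y,w)\in\mathbb R^d\times\mathbb R$, define

$$t_j=\kappa\langle b_j,y\rangle+3\varepsilon w,\qquad f(y,w)=\max\Big\{\max_j\varphi_j(t_j)-3\varepsilon w+\varepsilon\|y\|,\ -12\delta\varepsilon\Big\}. \tag{5.1}$$

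The *winner* at $(y,w)$ is the smallest $j$ maximizing $\varphi_j(t_j)$. If the constant attains the outer maximum, the oracle returns the subgradient zero. Otherwise it returns the gradient of the winner's piece, using the subgradient zero for $\|y\|$ at $y=0$. All pieces are Clarke regular. So this vector belongs to $\partial f$, and it equals $\nabla f$ wherever $f$ is differentiable.

Let $\mathcal G$ be the event that all $N$ singular values of $\mathbf B$ lie in $[\frac12\sqrt d,\frac32\sqrt d]$. The standard Gaussian estimates [6] say that they lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$, and that $\mathbb E\|\mathbf B\|\le\sqrt d+\sqrt N$. By the Gaussian Poincaré inequality, the variance of $\|\mathbf B\|$ is at most one. Hence

$$\mathbb P(\mathcal G)\ge3/4,\qquad\mathbb E\|\mathbf B\|^2\le2d. \tag{5.2}$$

LEMMA 5.2. *On $\mathcal G$, the function $f$ is $L$-Lipschitz and $f(0)-\inf f\le13\delta\varepsilon$. Every $(\delta,\varepsilon)$-stationary point $(\hat y,\hat w)$ satisfies*

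$$\langle b,\hat y\rangle<-\tfrac16\sqrt{Nd}\,\|\hat y\|. \tag{5.3}$$

*Proof.* We have $\|\nabla t_j\|\le12\varepsilon\sqrt N$. So the Lipschitz constant is at most $36\varepsilon\sqrt N/\gamma+4\varepsilon\le L$. Also, $f(0)\le\delta\varepsilon$ and $f\ge-12\delta\varepsilon$.

Normalize the least-norm solution of $\mathbf Bu=-\mathbf 1$. This gives a unit vector $u$ with $\kappa\langle b_j,u\rangle\le-3\varepsilon$ for all $j$. Along the direction $(u,1)$ no $t_j$ increases, so the first term in (5.1) decreases at rate at least $2\varepsilon$.

Suppose that $f>-12\delta\varepsilon$ throughout the $\delta$-ball around $(\hat y,\hat w)$. Then every $g\in\partial^\delta f(\hat y,\hat w)$ has $\langle g,(u,1)\rangle\le-2\varepsilon$, so $\|g\|\ge\sqrt2\,\varepsilon$. This contradicts stationarity.

The ball therefore contains a point $(y,w)$ with $f(y,w)=-12\delta\varepsilon$. Bounding the maximum over $j$ from below by the average gives

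$$\frac\kappa N\langle b,y\rangle+\varepsilon\|y\|\le-11\delta\varepsilon.$$

Since $\kappa\|b\|/N\le9\varepsilon$, the left-hand side is $10\varepsilon$-Lipschitz in $y$. It is thus negative at $\hat y$, which is (5.3). □

### 5.3. What the oracle reveals.

We keep a *record* that contains more than the oracle's answers. At a query $(y,w)$ with winner $j$, it receives $j$ and $\langle b_j,y\rangle$. If $\varphi_j'(t_j)\ne0$, it also receives the whole row $b_j$, which we then call *disclosed*. The record, the functions $\varphi_j$ and the method's random seed together determine all answers and the output. Let $\mathcal F$ be the $\sigma$-field that they generate. Put $\bar b_j=\mathbb E[b_j\mid\mathcal F]$, and let $N_0$ be the number of disclosed rows.

LEMMA 5.3. *The rows $b_j$ are conditionally independent given $\mathcal F$, and*

$$\mathbb EN_0\le2Nk\gamma+Q/k,\qquad\mathbb E\sum_j\|\bar b_j\|^2\le4Q\ln N+2Q+2d\,\mathbb EN_0. \tag{5.4}$$

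*Proof.* Fix $j$, and condition on $\mathbf B$, the seed, and all $\varphi_i$ with $i\ne j$. At a given query, $j$ is the winner exactly when $\varphi_j(t_j)$ lies in a known half-line. A player in Lemma 5.1 can therefore simulate the method, pretending that $\varphi_j'=0$ at each win. This simulation is exact until $b_j$ is disclosed.

So $b_j$ is disclosed during its first $k$ wins with probability at most $2k\gamma$. At most $Q/k$ indices win more than $k$ times. This proves the first inequality in (5.4).

Now condition on the seed and on all the $\varphi_j$. For $\mathbf j\in\{1,\dots,N\}^Q$, define the *$\mathbf j$-run* by answering and recording the $q$-th query as if $j_q$ were the winner. Let $P_j$ be the orthogonal projector onto the span of the directions in which $b_j$ has been measured, and put $P_j^\perp=I-P_j$. A disclosure counts as measuring all coordinates.

In the $\mathbf j$-run, each direction is chosen before it is measured. After Gram–Schmidt orthogonalization, the successive new measurements are therefore independent standard normal variables. Given the record, the vectors $P_j^\perp b_j$ are independent standard Gaussian vectors in the ranges of the $P_j^\perp$.

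The true run has winners $\mathbf j$ exactly when each $j_q$ is the true winner in the $\mathbf j$-run. Given the record of the $\mathbf j$-run, this event is an intersection of conditions on the individual rows. Conditioning on it preserves their independence, which proves the first assertion.

Let $\nu=\sum_j\operatorname{rank}P_j$, so that $\nu\le Q+dN_0$ in the true run. Regard $\bar b_j$ as a function of the record, extended by zero to records that cannot occur. Define

$$\Psi=2^{-\nu/2}\exp\sum_j\Big(\tfrac14\|P_jb_j\|^2+\langle\bar b_j,P_j^\perp b_j\rangle-\tfrac12\|P_j^\perp\bar b_j\|^2\Big).$$

In every $\mathbf j$-run, $\Psi$ has expectation one. Indeed, the last two terms integrate out given the record, and each new measurement $p$ contributes the factor $2^{-1/2}e^{p^2/4}$, whose mean is one. Summing over $\mathbf j$ shows that $\mathbb E\Psi\le N^Q$ in the true run.

In the true run, $P_jb_j=P_j\bar b_j$ and $\mathbb E\langle\bar b_j,P_j^\perp b_j\rangle=\mathbb E\|P_j^\perp\bar b_j\|^2$. Jensen's inequality now gives

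$$\tfrac14\,\mathbb E\sum_j\|\bar b_j\|^2\le Q\ln N+\tfrac12\,\mathbb E\nu,$$

and the second inequality in (5.4) follows. □

THEOREM 5.4. *There are absolute constants $c_0,C_0>0$ with the following property. Let $\delta>0$, $n\ge C_0$ and $K=L/\varepsilon\ge C_0$. Suppose that a method makes at most $Q$ calls and returns a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$, for every $L$-Lipschitz $f:\mathbb R^n\to\mathbb R$ with $f(0)-\inf f\le13\delta\varepsilon$ and every oracle as in Section 1. Then*

$$Q\ge c_0\min\{K^2,\ \sqrt n\,K,\ n^2/\ln n\}.$$

*Proof.* We may assume that the method makes exactly $Q$ calls and is defined for arbitrary answers. Apply it to (5.1), and let $(\hat y,\hat w)$ be its output. Put $e=\hat y/\|\hat y\|$, or $e=0$ if $\hat y=0$. By (5.2) and Lemma 5.2, inequality (5.3) holds with probability at least $1/2$. Hence

$$\mathbb E\langle b,e\rangle^2\ge Nd/72. \tag{5.5}$$

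On the other hand, $e$ is $\mathcal F$-measurable. Conditional independence gives $\mathbb E\langle\bar b_i,\bar b_j\rangle=\mathbb E\langle b_i,b_j\rangle=0$ for $i\ne j$. It also allows us to add conditional variances. Therefore

$$\mathbb E\langle b,e\rangle^2\le\mathbb E\Big\|\sum_j\bar b_j\Big\|^2+\mathbb E\sum_j\langle b_j,e\rangle^2\le\mathbb E\sum_j\|\bar b_j\|^2+2d.$$

Suppose that $Q\le\vartheta\min\{Nk,\ Nd/\ln N\}$. Then (5.4) gives $\mathbb EN_0\le3\vartheta N$, and

$$\mathbb E\langle b,e\rangle^2\le(4+1+6+2)\,\vartheta Nd<Nd/72.$$

This contradicts (5.5). Since $k\ge\vartheta/(2\gamma)$, we conclude that

$$Q>\vartheta\min\{\vartheta K\sqrt N/80,\ Nd/\ln N\}.$$

The result follows because $N$ is of order $\min\{n,K^2\}$. □

A bound on the expected number of calls can be converted into a fixed budget by Markov's inequality. So Theorem 5.4 also applies to methods such as Algorithm 3.1, with a different constant.

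## 6. Concluding remarks.

For nonconvex Lipschitz problems, the improvement function and a single aggregate subgradient suffice to reach the cost $O(\sqrt n\,K\ln K)$ per serious step when $K^2\ge n\ln(4000K)$. If, in addition, $n$ is large and $K\le n^{3/2}/\ln n$, no method can lower this cost by more than a logarithmic factor. In that range, compressing the bundle is essentially free in the worst case.

Several questions remain open:

- whether the factor $\Delta/(\delta\varepsilon)$ and the cost per serious step must multiply when $\Delta$ is large;
- whether a cost of order $n^2$, up to logarithms, is attainable when $K$ exceeds $n^{3/2}$;
- what compression costs for weakly convex functions of moderate modulus, where Theorem 5.4 does not apply and cutting planes need only about $n$ calls per serious step [8].

The constants in (3.1) were chosen for the proofs, and we have not tested the method numerically.
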